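# The Price of Calibration: When Do Multi-Step Forecasts Shorten Prediction Intervals?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how short prediction intervals for a stationary time series can be when the number of errors in every window must stay within $D$ of its target, and when planning ahead helps. Under short memory, the least excess length over the oracle is $(1+o(1))\pi^2\sigma^4/(2\kappa D^2)$, for two explicit parameters $\sigma$ and $\kappa$ of the series. A closed-form update attains this value, uses no multi-step forecast, and is calibrated on every sequence. The usual gradient updates pay order $1/D$. Additional information about the future lowers the constant if and only if it has nonvanishing skill at horizons of order $D^2$. It gains at most a factor of six, and six is attained. Under long memory with Hurst index $H$, the excess has order $D^{-2(1-H)/H}$ and the conclusion reverses: every monotone rule that reacts only to the current error count loses a constant factor.

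## 1 Introduction

Forecasters of volatility, demand or disease counts are asked for intervals that cover at a stated rate and are as short as possible. The first requirement can be met without a model. Adaptive Conformal Inference (ACI) [Gibbs and Candès, 2021] widens the interval after an error and narrows it otherwise. With a step size of order $1/D$, it keeps the number of errors in every window within $D$ of its target, whatever the data.

The second requirement is the subject of Bellman Conformal Inference (BCI) [Yang et al., 2024]. BCI keeps the same guarantee and chooses each interval by dynamic programming over multi-step ahead forecasts. Its premise is that a view of the future tells the forecaster when to spend errors. Its efficiency theory covers the surrogate problem solved at each step, and a comparison with ACI in a special model. The two questions behind the method remain. What is the least average length compatible with the guarantee? When does planning ahead reduce it?

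In this paper, we answer both for stationary series as $D\to\infty$. We compare with the shortest intervals that have the right marginal coverage, and call the least excess length the *price of calibration*.

- For every source of multi-step information, the price is asymptotically proportional to the least energy needed to track the oracle's error count (Theorem 3.1). This determines its order under both short and long memory.
- Under short memory, a closed-form rule attains the exact constant (Theorem 3.2). No planning based on the observed past improves that constant, at any horizon.
- Outside information helps exactly when it predicts the oracle's error count over about $D^2$ steps. It divides the price by at most six (Theorem 3.3).
- Under long memory, the observed past is enough to beat every reactive rule by a constant factor (Theorem 3.4).

The closest results on the cost of coverage concern independent data. Zaffran et al. [2022] show that the excess length of ACI is linear in its step size. Liu [2026] finds the order of the excess size under a running quota on errors. His work contains a Lagrangian decomposition like Lemma A.1 and a barrier rule with inverse-square cost. Gui et al. [2026] find the optimal order of disagreement with an oracle, using the truncation that we adopt as a safeguard. Srinivas [2025] studies competitive ratios for arbitrary and exchangeable sequences. None of these works determines the price under temporal dependence or the value of forecasts.

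We also draw on control and probability. Inverse-square tradeoffs go back to Berry and Gallager [2002], and Spencer et al. [2014] study lookahead in queues. For tracking a Brownian motion, the tangent drift and the constant $\pi^2$ appear in Lifshits and Setterqvist [2015]. The clairvoyant constant $\pi^2/6$ is due to Lifshits and Podchishchailov [2024], and we use it as a cited result. Kabluchko and Lifshits [2015] treat clairvoyant tracking of long-memory paths under a quadratic penalty. A tangent function also appears, as a way to saturate the integrator, in conformal PID control [Angelopoulos et al., 2023].

## 2 Setup

Let $Y_t\in\mathcal Y$, and measure the size of sets by a $\sigma$-finite measure $\nu$, usually Lebesgue measure. As in Yang et al. [2024], $\mathcal F_{t-1}$ is the information available when $Y_t$ is predicted. The target miscoverage is $\alpha\in(0,1)$.

### 2.1 Multi-step ahead information

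Validity will need no assumptions. For efficiency, we work on a probability space with an invertible measure-preserving time shift. We fix a stationary sequence $(Y_t,p_t)_{t\in\mathbb Z}$, where $p_t$ is a random probability density with respect to $\nu$.

**Definition 2.1.** A *flow* is a filtration $\mathcal F$, stationary under the shift, such that $Y_t$ is $\mathcal F_t$-measurable and $p_t$ is the conditional density of $Y_t$ given $\mathcal F_{t-1}$.

All flows agree about the next outcome and differ in what they reveal about later ones. Comparing flows therefore isolates the value of multi-step information. A flow may also carry auxiliary randomness.

Define the score $R_t=1/p_t(Y_t)$, and let $F$ be its marginal distribution function.

**Assumption 2.1.** $F$ is continuous. It is continuously differentiable near a point $\lambda^\star$ with $F(\lambda^\star)=1-\alpha$ and $\kappa:=F'(\lambda^\star)>0$.

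The variable $\beta_t=1-F(R_t)$ is uniform on $[0,1]$. For $0<a<1$, put
$$Q(a)=\sup\{\lambda:F(\lambda)\le 1-a\},\qquad C_t(1-a)=\{y:p_t(y)\ge 1/Q(a)\}.$$
Set $C_t(1)=\mathcal Y$ and $C_t(0)=\emptyset$. These sets are intervals when $p_t$ is unimodal. Almost surely, $C_t(1-a)$ misses $Y_t$ exactly when $\beta_t<a$.

The *oracle* $C_t^\star=C_t(1-\alpha)$ has the least expected size among sets with marginal coverage $1-\alpha$ [see Sadinle et al., 2019]. Write
$$\ell^\star=\mathbb E\,\nu(C_t^\star),\qquad \xi_t=1\{\beta_t<\alpha\}-\alpha,\qquad S_k=\xi_1+\dots+\xi_k .$$

### 2.2 Calibrating prediction intervals

A *procedure* outputs an arbitrary $\mathcal F_{t-1}$-measurable set $C_t$ at each time $t\ge1$. It may use the law of the process and any forecast available in the flow. Let $\mathrm{err}_t=1\{Y_t\notin C_t\}$, and call $x_t=\sum_{s=1}^t(\mathrm{err}_s-\alpha)$ the *debt*. The guarantee of ACI and BCI is
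$$\Big|\sum_{t=m+1}^{m+K}(\mathrm{err}_t-\alpha)\Big|\le D\qquad\text{for all }m\ge0,\ K\ge1. \tag{1}$$

Enforcing (1) may require sets of infinite size. Following the tables of Yang et al. [2024], we count these separately. Put $|C|=\nu(C)$ if $\nu(C)<\infty$, and $|C|=0$ otherwise.

**Definition 2.2.** A procedure is *$D$-calibrated* if (1) holds almost surely and
$$\limsup_{N}\frac1N\sum_{t\le N}\mathbb P(\nu(C_t)=\infty)\le D^{-3}.$$
Its *excess length* is
$$\mathrm{Ex}=\limsup_{N}\frac1N\sum_{t\le N}\mathbb E|C_t|-\ell^\star .$$
The *price of calibration* $\Delta(D,\mathcal F)$ is the infimum of $\mathrm{Ex}$ over $D$-calibrated procedures.

Our lower bounds use (1) only almost surely. All procedures that we construct satisfy it on every sequence.

A procedure is *reactive* if it outputs $C_t(1-a(x_{t-1}))$ for a nonincreasing function $a:\mathbb R\to[0,1]$. ACI applied to the sets $C_t(\cdot)$ is reactive. So is BCI with horizon one, highest-density nominal sets and their exact miscoverage probabilities, because it selects the level set $\{p_t\ge 1/((1-\alpha)\lambda_t)\}$ and its weight $\lambda_t$ is affine in the debt. Let $\Delta^{\rm re}(D)$ be the infimum of $\mathrm{Ex}$ over reactive $D$-calibrated procedures.

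### 2.3 Short and long memory

**Assumption 2.2.** There are $H\in[1/2,1)$, $\delta\in(0,1]$ and a neighborhood of $\alpha$ with the following properties. For each $p\ge2$ there is $A_p$ such that, for all $k\ge1$ and all intervals $J$ in the neighborhood,
$$\|S_k\|_p\le A_pk^H,\qquad \Big\|\sum_{t=1}^k\big(1\{\beta_t\in J\}-|J|\big)\Big\|_p\le A_pk^H\big(|J|+1/k\big)^\delta .$$
Moreover, $\liminf_k k^{-H}\|S_k\|_2>0$.

We speak of *long memory* when $H>1/2$. Short memory means the following.

**Assumption 2.3.** There is a flow $\mathcal P$, typically the observed past, for which
$$\sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:A\in\mathcal P_0,\ B\in\sigma(R_t:t\ge k)\big\}$$
decays faster than every power of $k$.

Assumption 2.3 implies Assumption 2.2 with $H=1/2$. It also gives $\mathbb ES_k^2=\sigma^2k+O(1)$ for some $\sigma>0$ (Appendix E).

## 3 Calibration at minimal length

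### 3.1 Calibration as a tracking problem

The oracle violates (1), because $S_t$ is unbounded. Lowering its level from $\alpha$ to $\alpha-u$ removes errors at rate $u$. When each error is charged $\lambda^\star$, the net cost of doing so is about $u^2/(2\kappa)$. This suggests a quadratic control problem.

A *plan* is a sequence $y_t=y_0+S_t-\sum_{s=1}^tu_s$ adapted to $\mathcal F$. Its *energy* is $\limsup_N N^{-1}\sum_{t\le N}\mathbb Eu_t^2$. Let $\mathcal E(D,\mathcal F)$ be the infimum of the energy over plans with $|y_t|\le D/2$ for all $t$.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, as $D\to\infty$ and uniformly over flows,*
$$\Delta(D,\mathcal F)=(1+o(1))\,\frac{\mathcal E(D,\mathcal F)}{2\kappa}\ \asymp\ D^{-2(1-H)/H}.$$

The proof is in Appendix A. In particular, no multi-step information changes the order of the price.

### 3.2 The update rule

Under short memory, the optimum is attained by a rule that we call Tangent Conformal Inference (TCI). For $D\ge4$, put
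$$\theta=\min(\alpha,1-\alpha)D^{-1/4},\qquad \omega=\frac{\pi}{D-\sqrt D},\qquad \psi(x)=\theta\tanh\Big(\frac{\sigma^2\omega\tan(\omega x)}{\theta}\Big) \tag{2}$$
for $|\omega x|<\pi/2$. Elsewhere put $\psi(x)=\theta\,\mathrm{sign}(x)$. The hyperbolic tangent only caps the correction at $\theta$.

> **Algorithm 1: TCI at time $t$.**
> 1. If $x_{t-1}>D/2-1$, output $\mathcal Y$. If $x_{t-1}<1-D/2$, output $\emptyset$.
> 2. Otherwise output $C_t(1-\alpha_t)$ with $\alpha_t=\alpha-\psi(x_{t-1})$.
> 3. Observe $Y_t$ and set $x_t=x_{t-1}+\mathrm{err}_t-\alpha$.

### 3.3 Validity theory

**Proposition 3.1.** *Algorithm 1 satisfies (1) on every sequence, whatever is used in place of $p_t$, $Q$ and $\sigma$.*

*Proof.* The debt starts at zero and moves by less than one per round. When $|x_{t-1}|>D/2-1$, Step 1 moves it toward zero. Hence $|x_t|\le D/2$ for all $t$. ∎

### 3.4 Efficiency theory under short memory

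Throughout this subsection, Assumptions 2.1 and 2.3 hold. Define
$$\Delta_0(D)=\frac{\pi^2\sigma^4}{2\kappa D^2}.$$

**Theorem 3.2.** *TCI has excess length $(1+o(1))\Delta_0(D)$, and Step 1 acts with long-run frequency $O(D^{-A})$ for every $A$. The same holds if $p_t,Q,\sigma$ are replaced by $\mathcal P_{t-1}$-measurable estimates such that:*

- *$N^{-1}\sum_{t\le N}\mathbb E\|\hat p_t-p_t\|_{L^1(\nu)}\to0$;*
- *$\hat Q_t$ is bounded by a constant and converges to $Q$ in probability, uniformly near $\alpha$;*
- *$\hat\sigma_t\to\sigma$ in probability.*

For comparison, consider a gradient update $a(x)=\alpha-\varphi(\gamma x)$ with step size $\gamma$. Here $\varphi$ is fixed and nondecreasing, equals $\alpha$ far to the right, and equals $\alpha-1$ far to the left. Its guarantee is (1) with $D\asymp1/\gamma$. The two reactive rules in Section 2.2 have this form.

**Proposition 3.2.** *If $\varphi$ is $C^2$ near a point $z_0$ with $\varphi(z_0)=0<\varphi'(z_0)$, then, as $\gamma\to0$,*
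$$\mathrm{Ex}\ge(1-o(1))\,\frac{\sigma^2\varphi'(z_0)}{4\kappa}\,\gamma .$$

Such rules therefore pay at least order $1/D$, where order $1/D^2$ is possible. Both results are proved in Appendix B.

We next ask whether planning can beat TCI. We let the flow $\mathcal F^D$ depend on $D$, so that the forecast horizon may grow. Define its *skill* by
$$\rho_D(\tau)=\frac{\mathrm{Var}\big(\mathbb E[S_k\mid\mathcal F_0^D]\big)}{\mathrm{Var}(S_k)},\qquad k=\lceil\tau D^2\rceil .$$
This is the fraction of the variance of the oracle's error count over the next $k$ rounds that the best forecast explains.

**Theorem 3.3.** *Let $\mathcal F^D$ be any flows.*

1. *$\Delta(D,\mathcal F^D)/\Delta_0(D)\to1$ if and only if $\rho_D(\tau)\to0$ for every $\tau>0$. In particular, $\Delta(D,\mathcal P)\sim\Delta^{\rm re}(D)\sim\Delta_0(D)$.*
2. *In all cases, $\liminf_D\Delta(D,\mathcal F^D)/\Delta_0(D)\ge1/6$. The ratio tends to $1/6$ if $\rho_D(\tau)\to1$ for every $\tau>0$.*

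The proof is in Appendix C. Any multi-step forecast computed from the past is available in $\mathcal P$. So even exact infinite-horizon dynamic programming under the true law does not improve on TCI to leading order.

### 3.5 Efficiency theory under long memory

**Theorem 3.4.** *Suppose Assumptions 2.1 and 2.2 hold with $H>1/2$. There is $c>0$ such that, for all large $D$ and every flow $\mathcal F$,*
$$\Delta^{\rm re}(D)\ge(1+c)\,\Delta(D,\mathcal F).$$

The proof, in Appendix D, improves a given reactive rule using only past scores. The improvement includes a term proportional to the oracle's recent error rate, which acts as a forecast of its future error rate.

## 4 Examples

The claims of this section are verified in Appendix E. Unless stated otherwise, the $\varepsilon_t$ are i.i.d. standard normal.

**GARCH volatility.** Let $Y_t=s_t\varepsilon_t$ and $s_t^2=a_0+a_1Y_{t-1}^2+b_1s_{t-1}^2$, with positive coefficients and $a_1+b_1<1$. Assumptions 2.1 and 2.3 hold for the observed past. TCI is asymptotically optimal, and multi-step GARCH forecasts add nothing to leading order.

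**Known future volatility.** Let $Y_t=e^{X_t}\varepsilon_t$, where $X$ is a stationary Gaussian AR(1) process with nonnegative coefficient, independent of $\varepsilon$. Reveal $X_t,\dots,X_{t+T-1}$ before $Y_t$ is predicted. This is the ideal case for BCI, since each multi-step interval equals the future one-step interval. For a constant $w\in(0,1]$,
$$\rho_D(\tau)=w\min\{1,T/(\tau D^2)\}+o(1).$$
Hence the lookahead has no leading-order effect if and only if $T=o(D^2)$. If $\varepsilon_t$ is instead uniform on $[-1/2,1/2]$, then $w=1$. In that case $T/D^2\to\infty$ gains exactly the factor six.

**Long-memory volatility.** Let $Y_t=e^{X_t}\varepsilon_t$, with $X_t$ observed before $Y_t$. Now let $X$ be a stationary standard Gaussian sequence, independent of $\varepsilon$, with $\mathrm{Cov}(X_0,X_k)\sim ck^{2H-2}$ for some $c>0$ and $H\in(1/2,1)$. Assumptions 2.1 and 2.2 hold. The price has order $D^{-2(1-H)/H}$, and no reactive rule attains its constant.

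## 5 Conclusion

The value of planning depends on the memory of the series. Under short memory, a reactive rule of the right shape is asymptotically optimal, and only information reaching about $D^2$ steps ahead improves on it. Under long memory, reactive rules are suboptimal even without outside information.

These statements concern excess length as $D\to\infty$. Attaining the bounds requires stationarity and a correct one-step forecast, or in Theorem 3.2 a consistent one. Validity requires neither. We have not computed the optimal constant under long memory or at intermediate skill.

## A Proof of Theorem 3.1

### A.1 Notation

Asymptotic notation refers to $D\to\infty$, and constants never depend on the flow. A quantity is *negligible* if it is $O(D^{-A})$ for every $A$.

We write $\mathrm{Av}\,Z$ for the limit of $N^{-1}\sum_{t\le N}\mathbb EZ_t$ along an arbitrary sequence of $N$ on which the averages under discussion converge. The same notation applies to averages over blocks and over continuous time. A bound valid for all such sequences is valid for the upper limit. If $\sup_t\mathbb E|Z_t|<\infty$, time shifts do not change $\mathrm{Av}\,Z$. The *frequency* of a sequence of events is the average of their indicators.

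Fix an integer $n\asymp D^{1/H}$ and put $\mu=D/n$. Extend $S$ to negative times and interpolate it linearly. Then $W_t=S_{nt}/D$ satisfies
$$\|W_t-W_s\|_p\le C(p)\,|t-s|^H\qquad(s,t\in\mathbb R). \tag{3}$$

A *rescaled plan* is a process $(y_t)_{t\ge0}$ such that $y_t$ is $\mathcal F_{\lceil nt\rceil}$-measurable and $dy=dW-v\,dt$. We call $v$ its velocity and any bound on $|y|$ its half-width. Its energy $\mathrm{En}(y)$ is the upper long-run average of $\mathbb Ev_t^2$. By linear interpolation and Jensen's inequality,
$$\mathsf e:=\mathcal E(D,\mathcal F)/\mu^2$$
is the infimum of the energy at half-width $1/2$. Convex combinations of plans are plans, and energy is convex.

### A.2 Lemmas

Call round $t$ *flipped* if $\mathrm{err}_t$ differs from $\mathrm{err}_t^\star=1\{\beta_t<\alpha\}$. Put $c_t=|R_t-\lambda^\star|\,1\{t\text{ flipped}\}$. By Assumption 2.1,
$$|R_t-\lambda^\star|\sim|\beta_t-\alpha|/\kappa\qquad\text{as }\beta_t\to\alpha. \tag{4}$$
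The first lemma expresses excess length through flips.

**Lemma A.1.** *Suppose $\mathrm{Av}\,\mathrm{err}_t=\alpha$. Then*
$$\mathrm{Av}|C_t|-\ell^\star\ge\mathrm{Av}\min(1,c_t)-C\,\mathrm{Av}\,1\{\nu(C_t)=\infty\}.$$
*If $C_t\in\{\emptyset,\mathcal Y\}$ on an event $B_t\in\mathcal F_{t-1}$, and otherwise $C_t=C_t(1-\alpha_t)$ with $\alpha_t\ge\alpha/2$, then $c_t$ is bounded off $B_t$ and*
$$\mathrm{Av}|C_t|-\ell^\star\le\mathrm{Av}[c_t1_{B_t^c}]+C\,\mathrm{Av}\,1_{B_t}.$$

*Proof.* We have $\nu(C_t\cap\{p_t>0\})=\mathbb E[R_t(1-\mathrm{err}_t)\mid\mathcal F_{t-1}]$. Also $c_t=(R_t-\lambda^\star)(\mathrm{err}^\star_t-\mathrm{err}_t)$. So on $\{\nu(C_t)<\infty\}$,
$$\mathbb E\big[|C_t|-|C_t^\star|+\lambda^\star(\mathrm{err}_t-\mathrm{err}_t^\star)\mid\mathcal F_{t-1}\big]\ge\mathbb E[c_t\mid\mathcal F_{t-1}],$$
with equality when $C_t\subset\{p_t>0\}$. The left side is always at least $-2\lambda^\star$, since $|C_t^\star|\le\lambda^\star$. It is bounded above when $C_t\in\{\emptyset,\mathcal Y\}$. The term in $\lambda^\star$ averages to zero. Finally, $c_t\le Q(\alpha/2)$ off $B_t$. ∎

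Next we build a plan that stays in a narrow strip and whose velocity has all moments.

**Lemma A.2.** *For $0<\epsilon\le1$ there is a rescaled plan $G$, depending only on the scores, with $G_0=0$, $|G_t|<\epsilon$ and $\sup_t\|v_t^G\|_p\le C(p,\epsilon)$ for all $p$.*

*Proof.* Solve $dG=dW-G(\epsilon-|G|)^{-7}dt$ from $G_0=0$, up to the time $|G|$ reaches $\epsilon$. Put
$$M_t=\sup_{0\le s<t}\frac{|W_t-W_s|}{\max\{(t-s)^{1/4},\,t-s\}}.$$
By (3) and Kolmogorov's continuity estimate, $\sup_t\|M_t\|_p\le C(p)$. Here $H>1/4$ handles $t-s\le1$. The range $2^j<t-s\le2^{j+1}$ contributes $O(2^{-j(1-H)})$, which is summable.

Suppose $d=\epsilon-|G_t|\le\epsilon/4$, and let $s$ be the last earlier time with $|G_s|=\epsilon-2d$. On $[s,t]$ the drift points inward and has size at least $cd^{-7}$, with $c=c(\epsilon)$. Therefore
$$|W_t-W_s|\ge d+c(t-s)d^{-7}\ge c'd^{-1}\max\{(t-s)^{1/4},\,t-s\}.$$
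The last step uses $a+b\ge a^{3/4}b^{1/4}$. Hence $1/d\le CM_t$. Since $M$ is locally bounded, $|G|$ never reaches $\epsilon$. Moreover, $|v_t^G|\le C(1+M_t)^7$. ∎

The same proof applies with a Brownian motion in place of $W$. We use $G$ to repair plans that rarely leave the strip.

**Lemma A.3.** *Let $y$ be any rescaled plan and $\epsilon\le1/12$. Let $q$ be the upper frequency of $|y_t|>1/2+\epsilon$. Then*
$$\mathsf e\le\mathrm{En}(y)+C\epsilon+C(\epsilon)\sqrt q.$$

*Proof.* Take $G$ of half-width $\epsilon$ and set
$$\tilde y=\mathrm{median}\big(G-\tfrac12-2\epsilon,\ y,\ G+\tfrac12+2\epsilon\big).$$
Its velocity is almost everywhere $v$ or $v^G$, and it is $v$ when $|y|\le1/2+\epsilon$. By Cauchy–Schwarz, $\mathrm{En}(\tilde y)\le\mathrm{En}(y)+C(\epsilon)\sqrt q$. Its half-width is $1/2+3\epsilon$. Mixing in the plan of Lemma A.2 with half-width $1/4$, with weight $12\epsilon$, gives half-width $1/2$. ∎

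We now divide the original time axis into blocks. Fix $\eta>0$ with $\delta(1-H-\eta)\ge4\eta$, and put
$$b=\lceil n^{1-\eta}\rceil,\qquad h=n^{H-\eta/4},\qquad r=n^{H-3\eta}.$$
Then
$$1\ll r\ll b\mu\ll h\ll\min(D,b),\qquad hr\ll b^2\mu^2. \tag{5}$$
Block $k$ consists of the rounds in $((k-1)b,kb]$. Define the nondecreasing function
$$\Lambda_k(z)=\sum_{t\in\text{block }k}\big(1\{\beta_t<\alpha\}-1\{\beta_t<\alpha-z/b\}\big).$$
Call block $k$ *good* if $|S_t-S_{(k-1)b}|\le h/4$ throughout it and $|\Lambda_k(z)-z|\le r$ for all $|z|\le h$. Call it *regular* if it and its five predecessors are good.

By Assumption 2.2, these two deviations have $L^p$ norms $O(hn^{-\eta/4})$ and $O(rn^{-\eta})$ for every $p$. Apply Markov's inequality with a union bound over $t$ and integer $z$, and use monotonicity of $\Lambda_k$. It follows that a block fails to be regular with negligible probability.

Let $\mathrm{clip}$ denote projection onto $[-h,h]$, and define
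$$\phi(d)=\mathrm{clip}(d)^2+2h\,|d-\mathrm{clip}(d)|=2\int_0^h(|d|-z)_+\,dz .$$
This function is $2h$-Lipschitz, and $\phi(d)\le d^2$.

The following construction converts plans into procedures and back. Let $y^\circ$ be an adapted *target* with $|y_t^\circ|\le w\le D$. Let $N_k$ be the increment of $S-y^\circ$ over block $k$. Define a *follower* $\hat x$, starting at zero, and put
$$d_k=\hat x_{kb}-y^\circ_{kb},\qquad z_k=\mathrm{clip}(d_k).$$
During block $k+1$, its nominal increment at time $t$ has one of two forms:
$$\text{(i)}\quad\xi_t-z_k/b,\qquad\qquad\text{(ii)}\quad1\{\beta_t<\alpha-z_k/b\}-\alpha.$$
If $\hat x_{t-1}>w+3h-1$, we *override* the increment by its minimum with $-\alpha$. If $\hat x_{t-1}<1-w-3h$, we override it by its maximum with $1-\alpha$.

**Lemma A.4.** *For large $D$ and either form, $|\hat x_t|\le w+3h$, regular blocks contain no override, and*
$$\mathrm{Av}\,z_k^2\le\mathrm{Av}\,\phi(N_k)+o(b^2\mu^2).$$

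*Proof.* All increments have size less than one, which gives the first claim.

In a good block, the nominal increments sum to at most $2h$ in absolute value over any subinterval. Their total is within $h/2$ of $-z_k$. After an upper override, $\hat x$ therefore stays above $w+h-2>0$ for the rest of the block. The symmetric statement holds after a lower override. So all overrides in the block are on one side, and they move its endpoint toward zero without crossing zero. Thus
$$|\hat x_{(k+1)b}|\le|\hat x_{kb}-z_k|+h/2\le\max\{w+h/2,\ |\hat x_{kb}|-h/2\}.$$
After five good blocks, $|\hat x|\le w+h/2$. A sixth good block then has no override.

We can write
$$d_{k+1}=d_k-z_k+N_{k+1}+r_{k+1}, \tag{6}$$
where $|r_{k+1}|\le r$ in regular blocks and $|r_{k+1}|\le3b$ always. Since $2h|d_k-z_k|=\phi(d_k)-z_k^2$, the Lipschitz property gives
$$\phi(d_{k+1})-\phi(d_k)\le\phi(N_{k+1})-z_k^2+2h|r_{k+1}|.$$
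Average this inequality and use (5). ∎

### A.3 Proof of Theorem 3.1

*Order of the energy.* Lemma A.2 gives $\mathcal E\le C\mu^2$. For any plan with $|y|\le D/2$, the sum of $m$ consecutive $u_t$ has $L^2$ norm at least $\|S_m\|_2-D$. Hence $\mathcal E\ge(\|S_m\|_2-D)_+^2/m^2$. Taking $m$ to be a large multiple of $n$ gives
$$\mathcal E\asymp\mu^2\asymp D^{-2(1-H)/H}.$$
Lemma A.3 with $q=0$ gives $\mathcal E(D\pm6h,\mathcal F)=\mathcal E(D,\mathcal F)+o(\mu^2)$.

*From plans to procedures.* Take as target a plan with $w=D/2-3h$, and use form (ii). The follower is the debt of the procedure that uses level $\alpha-z_k/b$ in block $k+1$ and outputs $\mathcal Y$ or $\emptyset$ at overrides. This procedure satisfies (1) on every sequence. Overrides have negligible frequency, so it is $D$-calibrated.

In a regular block $k+1$, integrating the counts $\Lambda_{k+1}$ gives
$$\sum_{t\text{ flipped}}|\beta_t-\alpha|\le\frac1b\int_0^{|z_k|}(|z_k|-z+2r)\,dz\le\frac{z_k^2+4hr}{2b}.$$
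Also $\phi(N_k)\le b\sum_{t\in\text{block }k}u_t^2$. Lemmas A.1 and A.4, together with (4) and (5), give $\Delta\le\mathcal E/(2\kappa)+o(\mu^2)$.

*From procedures to plans.* Take a $D$-calibrated procedure. In block $k$, let $N_k^+$ count the flips with $\mathrm{err}^\star_t=1$, and let $N_k^-$ count the other flips. In a good block, each kind satisfies
$$\sum\min\Big(|\beta_t-\alpha|,\frac hb\Big)\ge\frac1b\int_0^h(N_k^\pm-z-r)_+\,dz\ge\frac{\phi(N_k^\pm)-2hr}{2b}.$$
Since $D^{-3}=o(\mu^2)$, Lemma A.1 and (4) yield
$$\mathrm{Ex}\ge\frac{1-o(1)}{2\kappa b^2}\,\mathrm{Av}\big[\phi(N_k^+)+\phi(N_k^-)\big]-o(\mu^2). \tag{7}$$

Let $m_t$ be the midpoint of the range of $x_0,\dots,x_t$. By (1), $|x_t-m_t|\le D/2$, and $m$ has total variation at most $D/2$. Take $x-m$ as target and use form (i). Then $N_k=N_k^+-N_k^-$ up to increments of $m$, which do not affect averages.

The follower is a plan with $|\hat x|\le D/2+3h$. Its energy is $\mathrm{Av}\,z_k^2/b^2$ up to a negligible term. By Lemma A.4 and (7), this energy is at most
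$$(1+o(1))\,2\kappa\,\mathrm{Ex}+o(\mu^2). \tag{8}$$
This proves the matching lower bound. ∎

## B Proofs of Theorem 3.2 and Proposition 3.2

### B.1 Lemmas

Let $\theta\asymp D^{-1/4}$. Consider a $\mathcal P$-adapted debt of size $O(D)$ such that $\mathrm{err}_t=1\{\beta_t<a(x_{t-1})\}$ outside rounds of frequency zero. For fixed $D$, the arguments below use windows of bounded length. The exceptional rounds can therefore be ignored.

**Lemma B.1.** *If $a(x)\le\alpha-c\theta$ for $x\ge x^+$, then $x_t>x^++\sqrt D/4$ has negligible frequency. The symmetric statement also holds.*

*Proof.* On this event, take the largest $k\le D^2$ with $x_{t-k},\dots,x_{t-1}\ge x^+$. With $a^+=\alpha-c\theta$,
$$\sum_{s=t-k+1}^t\big(1\{\beta_s<a^+\}-a^+\big)\ge x_t-x_{t-k}+c\theta k.$$
For $t>D^2$, either $x_{t-k}<x^++1$ or $k=\lfloor D^2\rfloor$. In both cases the right side is at least $c'D^{1/8}\sqrt k$. For fixed $k$, the left side has $L^p$ norm $O(\sqrt k)$ for every $p$. Apply Markov's inequality and sum over $k$. ∎

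The next lemma balances the drift of the debt against its variance.

**Lemma B.2.** *Let $\psi\in C^2(\mathbb R)$ and $\Gamma=\psi^2+\epsilon^2$, where $c/D\le\epsilon\le C\theta$. Suppose*
$$|\psi|\le C\theta,\qquad|\psi'|\le C\Gamma,\qquad|\psi''|\le C\theta\Gamma,$$
*and $a(x_t)=\alpha-\psi(x_t)$ outside rounds of negligible frequency. Then*
$$\mathrm{Av}\,\psi^2=\frac{\sigma^2}2\mathrm{Av}\,\psi'+o(\mathrm{Av}\,\Gamma),\qquad \mathrm{Av}\min(1,c_t)=\frac{\mathrm{Av}\,\psi^2}{2\kappa}+o(\mathrm{Av}\,\Gamma),$$
*with all functions evaluated at the debt.*

*Proof.* Put $m=\lceil D^{1/10}\rceil$, $l=\lceil D^{1/40}\rceil$ and $\bar x=x_{t-l}$. The variable $\bar x$ lies in $\mathbb Z-(t-l)\alpha$, so it takes $O(D)$ values. By Assumption 2.3, we may treat it as independent of $(R_s)_{s>t}$ at negligible cost. We may also discard windows containing an exceptional round.

Since $|\Gamma'|\le C\theta\Gamma$, the function $\Gamma$ varies by a bounded factor within distance $l+m$ of $\bar x$. Below, $\psi,\psi',\Gamma$ are evaluated at $\bar x$. Let
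$$X=x_{t+m}-x_t,\qquad X'=\sum_{s=t+1}^{t+m}\big(1\{\beta_s<\alpha-\psi\}-\alpha\big),\qquad X''=S_{t+m}-S_t.$$
The difference $|X-X'|$ is at most the number of $s$ with $|\beta_s-\alpha+\psi|\le Cm\Gamma$. Given $\bar x$, this count has mean $O(m^2\Gamma)$, and
$$\mathbb EX'=-m\psi,\qquad\mathbb E|X'-X''|\le Cm\theta,\qquad\mathbb EX''^2=m\sigma^2+O(1).$$

Let $\Psi'=\psi$. Taylor expansion at $\bar x$ gives
$$\Psi(x_{t+m})-\Psi(x_t)=\psi X+\tfrac12\psi'\big(X^2+2X(x_t-\bar x)\big)+O(\theta m^3\Gamma).$$
The left side averages to zero, and $|x_t-\bar x|\le l$. Hence
$$0=-m\,\mathrm{Av}\,\psi^2+\tfrac12m\sigma^2\mathrm{Av}\,\psi'+O(\theta m^3+l\sqrt m)\,\mathrm{Av}\,\Gamma .$$
The first claim follows because $\theta m^2\to0$ and $l/\sqrt m\to0$.

For the second claim, $|\psi(x_t)-\psi|\le Cl\Gamma$. Since $\beta_{t+1}$ is uniform,
$$\mathbb E\big[|\beta_{t+1}-\alpha|\,1\{t+1\text{ flipped}\}\big]=\tfrac12\mathbb E\psi^2+O(\theta l)\,\mathbb E\Gamma .$$
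Now use (4). ∎

### B.2 Proof of Theorem 3.2

Lemma B.1 with $x^+=(D-\sqrt D)/2$ shows that Step 1 has negligible frequency. Put $\epsilon=\sigma^2\omega$, and let $z$ be the argument of $\tanh$ in (2). Since $|z|\le|\sinh z|$,
$$\sigma^2\psi'=(\epsilon^2+\theta^2z^2)\operatorname{sech}^2z\le\Gamma.$$
Differentiating again gives
$$|\psi''|\le C\theta(1+z^2)(\epsilon^2+\theta^2z^2)\operatorname{sech}^2z\le C\theta\Gamma.$$
Both derivatives vanish as $|z|\to\infty$, so $\psi\in C^2$.

Lemma B.2 yields $\mathrm{Av}\,\psi^2\le(\frac12+o(1))(\mathrm{Av}\,\psi^2+\epsilon^2)$. Thus $\mathrm{Av}\,\psi^2\le(1+o(1))\epsilon^2$. Outside Step 1 we have $c_t=o(1)$, so Lemma A.1 gives $\mathrm{Ex}\le(1+o(1))\Delta_0$. The reverse inequality follows from Lemma C.1 for the flow $\mathcal P$, whose proof does not use this appendix.

For estimated inputs, fix a large $D$. Let $\tilde C_t$ be the set that the exact rule would output at the current debt. Outside Step 1, both $C_t$ and $\tilde C_t$ have bounded size. For any $\eta>0$, their density cutoffs differ by at most $\eta$ with probability tending to one. On that event,
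$$C_t\triangle\tilde C_t\subset\{|\hat p_t-p_t|>\eta\}\cup\{|p_t-\tilde c|\le2\eta\},$$
where $\tilde c$ is one of at most $D+1$ deterministic cutoffs near $1/\lambda^\star$.

The first set has average measure zero. By stationarity of $p_t$, it also has average probability zero. The second has expected measure and probability $O(D\eta)$, by Assumption 2.1. Letting $\eta\to0$, we find that $C_t$ and $\tilde C_t$ have the same average size, and their errors differ with frequency zero. The preceding argument therefore applies, with Lemma A.1 used for $\tilde C_t$. ∎

### B.3 Proof of Proposition 3.2

Put $D=1/\gamma$. By Lemma B.1, $|x_t-z_0D|\le2D^{3/4}$ outside rounds of negligible frequency. Let $\psi$ equal $\varphi(x/D)$ on this range, cut off smoothly on the scale $D^{3/4}$. Lemma B.2 applies with $\epsilon^2=\gamma$, and $\mathrm{Av}\,\psi'\sim\gamma\varphi'(z_0)$. So $\mathrm{Av}\,\psi^2\sim\sigma^2\gamma\varphi'(z_0)/2$, and Lemma A.1 completes the proof. ∎

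## C Proof of Theorem 3.3

### C.1 Notation

Choose $n\sim D^2/\sigma^2$ so that every fixed integer eventually divides $n$. Rational rescaled times are then eventually grid points. We have $W\Rightarrow B$, a standard two-sided Brownian motion (Appendix E). Theorem 3.1 gives
$$\Delta(D,\mathcal F^D)/\Delta_0(D)=(1+o(1))\,\mathsf e/\pi^2.$$
By (3), $\rho_D(\tau)\to0$ for all $\tau$ if and only if
$$\mathbb E[W_s\mid\mathcal F_0^D]\to0\quad\text{for every rational }s>0, \tag{9}$$
in $L^2$ or, equivalently, in $L^1$. The flow $\mathcal P$ satisfies (9), because $\sum_k\|\mathbb E[\xi_k\mid\mathcal P_0]\|_2<\infty$.

### C.2 Lemmas

The first lemma adapts the classical verification argument with potential $-\log\cos$.

**Lemma C.1.** *If (9) holds, then $\liminf\mathsf e\ge\pi^2$.*

*Proof.* Fix a rational $s>0$. We first show that $\mathbb E[W_s^2\mid\mathcal F_0^D]\to s$ in $L^1$. Split $W_s$ into $m$ increments over equal times. By (9) and stationarity, the conditional means of the cross products tend to zero in $L^1$. By weak convergence and (3), the sum of squares is asymptotically within $s\sqrt{2/m}$ of $s$ in $L^1$. Let $m\to\infty$.

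Take a plan of half-width $1/2$ and bounded energy. Write $y_{(k+1)s}-y_{ks}=\zeta_k-sV_k$, where $\zeta_k$ is the increment of $W$ and $V_k$ is the mean velocity. Fix $\omega_0<\pi$, and put $\Psi(z)=-\log\cos(\omega_0z)$. Then $\Psi''=\omega_0^2+\Psi'^2$. With derivatives evaluated at $y_{ks}$,
$$\Psi(y_{(k+1)s})-\Psi(y_{ks})\ge\Psi'\cdot(\zeta_k-sV_k)+\tfrac12\Psi''\zeta_k^2-C\big(|\zeta_k|^3+s|\zeta_kV_k|+s^2V_k^2\big).$$
The cubic remainder was bounded using $|\zeta_k-sV_k|\le1$. Averaging gives
$$2\,\mathrm{Av}[\Psi'V_k]\ge\mathrm{Av}\,\Psi''-C\sqrt s-o(1).$$
Since $2\Psi'V_k\le\Psi'^2+V_k^2$, we obtain $\mathrm{En}(y)\ge\omega_0^2-C\sqrt s-o(1)$. Let $D\to\infty$, then $s\to0$, then $\omega_0\to\pi$. ∎

The second lemma transfers a Brownian plan that uses side information.

**Lemma C.2.** *Let $Z^D$ be $\mathcal F_0^D$-measurable with values in a Polish space, and suppose $(W,Z^D)\Rightarrow(B,Z)$. Let $L>0$ be rational. Let $y$ be a process on $[0,L]$, adapted to $\sigma(Z,B_s:s\le t)$, with $|y|\le1/2$ and $dy=dB-v\,dt$. Suppose $y_0=\Phi(B)$ and $y_L=\Phi(B_{L+\cdot}-B_L)$ for a measurable $\Phi$. Then*
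$$\limsup\mathsf e\le\|v\|^2:=\frac1L\,\mathbb E\int_0^Lv_t^2\,dt.$$

*Proof.* Let $Z_k^D$ be the shift of $Z^D$ by $kLn$ rounds. Pass to a subsequence that attains the upper limit and along which $(W,(Z_k^D)_{k\in\mathbb Z})$ converges. The limit is stationary under shifts by $L$. Applying the same functional on each period extends $y$ continuously to $\mathbb R$.

Put $a=v-y$. Since $y$ is bounded,
$$y_t=\int_{-\infty}^te^{-(t-s)}(B_t-B_s-a_s)\,ds. \tag{10}$$
Approximate $a$ within $\eta$, in the norm $\|\cdot\|$, by a step process $\tilde a$ repeated on each period. Choose its coefficients to be bounded continuous functions of $Z$ and finitely many past values of $B$. Define $\tilde y$ by (10) with $\tilde a$ in place of $a$. Its velocity is $\tilde v=\tilde y+\tilde a$. Young's inequality gives $\|\tilde y-y\|\le\eta$ and $\|\tilde v-v\|\le2\eta$.

The same formulas applied to $(W,(Z_k^D))$ define rescaled plans. After truncating the integral they are continuous functionals, and (3) controls both the tails and the fourth moments. Hence their energies, and the averages of $(|\tilde y|-1/2)_+^2$, converge to the Brownian values. Lemma A.3 gives
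$$\limsup\mathsf e\le(\|v\|+2\eta)^2+C\epsilon+C(\epsilon)\eta/\epsilon.$$
Let $\eta\to0$, then $\epsilon\to0$. ∎

### C.3 Proof of Theorem 3.3

*Part 1.* If (9) holds, Lemma C.1 and the upper bound for TCI show that the ratio tends to one. Since TCI is reactive, the statements about $\mathcal P$ and $\Delta^{\rm re}$ follow.

Suppose (9) fails at a rational time $L$. Let $Z^D\in\{\pm1\}$ be the sign of $\mathbb E[W_L\mid\mathcal F_0^D]$. Along a subsequence, $(W,Z^D)\Rightarrow(B,Z)$ with $\mathbb E[ZB_L]>0$. Let $\mathcal B_t=\sigma(B_s:s\le t)$. By martingale representation,
$$\mathbb E[Z\mid\mathcal B_L]=\mathbb E[Z\mid\mathcal B_0]+\int_0^L\zeta_t\,dB_t .$$
The integrand is nonzero, because $\mathbb E\int_0^L\zeta_t\,dt=\mathbb E[ZB_L]$.

Let $y$ be the stationary solution of $dy=dB-\psi_0(y)\,dt$, where $\psi_0(z)=\pi\tan(\pi z)$. It stays in $(-1/2,1/2)$ and has density $2\cos^2(\pi z)$. It is a function of the past increments of $B$, since $\psi_0'\ge\pi^2$ makes solutions contract. Its velocity $v=\psi_0(y)$ has $\mathbb Ev_t^2=\pi^2$. Since $\psi_0''=2\psi_0\psi_0'$, Itô's formula gives $dv=\psi_0'(y)\,dB$.

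We perturb $y$ away from the boundary. Take $G$ from Lemma A.2, driven by $B$, with half-width $\epsilon$. Put
$$\chi_t=\big(\tfrac12-2\epsilon-|y_t-G_t|\big)_+ .$$
This process is absolutely continuous with square-integrable derivative, because $y-G$ is. It vanishes when $|y_t|\ge1/2-\epsilon$, and it is positive when $|y_t|\le1/2-3\epsilon$. So for small $\epsilon$, the process $\chi\psi_0'(y)\zeta$ is nonzero and square-integrable.

Adapted processes that are uniformly Lipschitz in time and vanish at $0$ and $L$ are dense among square-integrable progressive processes. Choose such a $\mathcal B$-adapted $f$, with $|f|\le1$, for which $q=f\chi$ satisfies
$$K:=\mathbb E\int_0^Lq_t\,\psi_0'(y_t)\,\zeta_t\,dt>0.$$

For $0<\eta\le\epsilon$, the process $y-\eta Zq$ has half-width $1/2$ and the same endpoints as $y$. Its velocity is $v+\eta Zq'$. Integration by parts gives $\int_0^Lvq'\,dt=-\int_0^Lq\,\psi_0'(y)\,dB$. Therefore
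$$\mathbb E\int_0^L(v+\eta Zq')^2dt=\pi^2L-2\eta K+\eta^2\,\mathbb E\int_0^Lq'^2dt.$$
This is below $\pi^2L$ for small $\eta$. By Lemma C.2, $\limsup\mathsf e<\pi^2$ along the subsequence.

*Part 2.* For a continuous path $w$, let $I_L(w)$ be the least value of $\int_0^Lv^2$ subject to $dy=dw-v\,dt$ and $|y|\le1/2$. Let $I_L^0(w)$ be the same minimum with $y_0=y_L=0$. We use the known result
$$\mathbb EI_L^0(B)/L\to\pi^2/6\qquad(L\to\infty). \tag{11}$$
Convergence in mean is due to Lifshits and Setterqvist [2015], and the value to Lifshits and Podchishchailov [2024].

The endpoint condition does not affect this limit. Take $G$ of half-width $1/4$, and put $y_t^0=G_t-tG_L/L$ and $\chi_t=\min(t,1,L-t)$. If $y$ attains $I_L(B)$, then $\chi y+(1-\chi)y^0$ is feasible for $I_L^0(B)$. Its velocity differs from $\chi v$ only on two unit intervals, by a term bounded in $L^2$. Thus $(\mathbb EI_L^0)^{1/2}\le(\mathbb EI_L)^{1/2}+C$.

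By stationarity, $\mathsf e\ge\mathbb EI_L(W)/L$ for every flow and every integer $L$. The functional $I_L$ is lower semicontinuous in the uniform norm, by weak compactness in $L^2$. So $\liminf\mathsf e\ge\mathbb EI_L(B)/L$. Letting $L\to\infty$ gives the lower bound $\pi^2/6$.

If $\rho_D(\tau)\to1$ for all $\tau$, take $Z^D=(\mathbb E[W_s\mid\mathcal F_0^D])_{s\in\mathbb Q_+}$. The limit is $Z=(B_s)_{s\in\mathbb Q_+}$, which determines the minimizer of $I_L^0(B)$. Lemma C.2 with $\Phi=0$, followed by (11), gives $\limsup\mathsf e\le\pi^2/6$. ∎

## D Proof of Theorem 3.4

By Theorem 3.1, it suffices to consider reactive $D$-calibrated procedures with $\mathrm{Ex}\le C\mu^2$, for a large fixed $C$. Let $y$ be the plan built from such a procedure in Section A.3, now rescaled. It has half-width $1/2+o(1)$. Its energy obeys (8) and lies between two positive constants.

### D.1 A lemma on reactive rules

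The velocity of a reactive rule is not positively correlated with later changes in its debt.

**Lemma D.1.** *For each fixed $s>0$, $\ \mathrm{Av}[v_t(y_{t+s}-y_t)]\le o(1)$.*

*Proof.* Call $k$ *tame* if blocks $k$ and $k+1$ are regular, $N_k^\pm\le h$, and $|z_{k-1}|,|z_k|<h$. By (7) and Lemma A.4, the other indices have frequency $O(b^2\mu^2/h^2)=o(1)$. For tame $k$, equation (6) gives $|z_k-(N_k^+-N_k^-)|\le r$, up to increments of the midpoint $m_t$.

Let $\Theta(x)=\mathrm{clip}\big(b(\alpha-a(x))\big)$, a nondecreasing function. Let $[x^-,x^+]$ be the range of the debt during a tame block $k$. Its length is at most $3h$. Monotonicity of $a$ and goodness of the block give
$$\Theta(x^-)-r\le N_k^+-N_k^-\le\Theta(x^+)+r .$$
Hence the graph of $\Theta$, with its jumps filled in, contains a point $(\tilde x_k,\tilde z_k)$ with $\tilde x_k\in[x^-,x^+]$ and $|\tilde z_k-(N_k^+-N_k^-)|\le r$. For other $k$, use the point $(0,\Theta(0))$.

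On block $k+1$, put $\tilde y=\tilde x_k/D$ and $\tilde v=\tilde z_k/(b\mu)$. By (5),
$$\mathrm{Av}|v-\tilde v|\le O\Big(\frac r{b\mu}+\frac{b\mu}h\Big)+o(1)=o(1).$$
For tame $k$ we also have $|Dy_t+m_{kb}-\tilde x_k|\le6h$ on block $k+1$. Writing $m_\infty=\lim_t m_t$, it follows that $\mathrm{Av}(y+m_\infty/D-\tilde y)^2=o(1)$.

Since $\tilde y$ is bounded and $\mathrm{Av}\,v^2=O(1)$, it is enough to show that $\mathrm{Av}[\tilde v_t(\tilde y_{t+s}-\tilde y_t)]\le0$. Now $\tilde v_t$ is a subgradient at $\tilde y_t$ of one convex function $\Psi$. So
$$\tilde v_t(\tilde y_{t+s}-\tilde y_t)\le\Psi(\tilde y_{t+s})-\Psi(\tilde y_t),$$
and the right side averages to zero. ∎

### D.2 Proof of Theorem 3.4

We first narrow the strip at almost no cost. We then use the room gained to lower the energy. Fix a small $s>0$, and write $\nabla Z_t=Z_{t+s}-Z_t$.

*Step 1: a narrow plan.* The plan $g_t^0=W_t-s^{-1}\int_{t-s}^tW_u\,du$ has velocity $(W_t-W_{t-s})/s$. Take $G$ of half-width $1/16$ from Lemma A.2, and put
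$$g=\mathrm{median}\big(G-\tfrac3{16},\ g^0,\ G+\tfrac3{16}\big).$$
Then $|g|\le1/4$, and $g=g^0$ when $|g^0|\le1/8$. By (3), $\mathbb P(|g_t^0|>1/8)=O(s^A)$ for every $A$. Hölder's inequality gives
$$\sup_t\big\|v_t^g-(W_t-W_{t-s})/s\big\|_2\le Cs.$$

Since $\nabla W_t=\nabla y_t+\int_t^{t+s}v$, Lemma D.1 implies $\mathrm{Av}[v\nabla W]\le s\,\mathrm{Av}\,v^2+o(1)$. A time shift gives
$$\mathrm{Av}[v_t(W_t-W_{t-s})]=\mathrm{Av}[v\nabla W]+\mathrm{Av}[\nabla v\nabla W].$$
Combining these facts,
$$\mathrm{Av}[v(v^g-v)]\le s^{-1}\mathrm{Av}[\nabla v\nabla W]+Cs+o(1). \tag{12}$$

*Step 2: a correction for rough velocities.* Let $f$ satisfy $f'(0)=0$ and $f''(z)=(1+|z|)^{-3/2}/16$, so that $|f'|\le1/8$. Put
$$q_t=\frac1s\int_{t-s}^tf'(v_u)\,du,\qquad U_t=(1+|v_t|+|v_{t+s}|)^{3/2},$$
with $v=0$ at negative times. By a time shift and Taylor's formula,
$$s\,\mathrm{Av}[vq']=\mathrm{Av}\big[f(v_{t+s})-f(v_t)-f'(v_t)\nabla v_t\big]\ge\tfrac1{32}\mathrm{Av}\big[(\nabla v)^2/U\big].$$
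Pointwise, $\nabla v\nabla W-(\nabla v)^2/(32U)\le8U(\nabla W)^2$. By (3), the bounded energy, and Hölder's inequality with exponents $4/3$ and $4$, we have $\mathrm{Av}[U(\nabla W)^2]\le Cs^{2H}$. Together with (12), this gives
$$\mathrm{Av}\big[v(v^g-q'-v)\big]\le Cs^{2H-1}+o(1). \tag{13}$$

*Step 3: narrowing the strip.* For $0<\epsilon<1$, the plan $y^\epsilon=(1-\epsilon)y+\epsilon(g+q)$ has half-width $1/2-\epsilon/8+o(1)$. Its velocity is $v+\epsilon(v^g-q'-v)$. By (13),
$$\mathrm{En}(y^\epsilon)\le\mathrm{En}(y)+C\epsilon s^{2H-1}+C(s)\epsilon^2+o(1).$$

*Step 4: using the room.* Let $e_0>0$ be a constant lower bound for $\mathrm{En}(y)$. By Lemma A.2 applied at slack $2KD$, for a large constant $K$, there is a plan of half-width $K$ and energy at most $e_0/2$. Mix it into $y^\epsilon$ with weight $\epsilon/(16K)$. The result has half-width at most $1/2$ for large $D$. Convexity gives
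$$\mathsf e\le\mathrm{En}(y)-\frac{e_0\epsilon}{32K}+C\epsilon s^{2H-1}+C(s)\epsilon^2+o(1).$$
Since $H>1/2$, we may fix $s$ and then $\epsilon$ so that $\mathsf e\le\mathrm{En}(y)-c$ for a constant $c>0$. By (8) and Theorem 3.1, $\mathrm{Ex}\ge\Delta(D,\mathcal F)+c'\mu^2$. The theorem follows because $\Delta\asymp\mu^2$. ∎

## E Verification of the assumptions

**Consequences of short memory.** We use the following case of Andrews and Pollard [1994, Lemma 3.1]. Let $Z_t$ be centered, with $|Z_t|\le1$ and $\mathbb EZ_t^2\le\tau^4$. Suppose its strong mixing coefficients decay faster than every power. Then, for even $p$,
$$\mathbb E\Big|\sum_{t\le k}Z_t\Big|^p\le C\sum_{j=1}^{p/2}(k\tau^2)^j.$$
Taking $\tau=(|J|+1/k)^{1/4}$ gives the upper bounds in Assumption 2.2, with $H=1/2$ and $\delta=1/4$.

Rapid decay of covariances gives $\mathbb ES_k^2=\sigma^2k+O(1)$. If $\sigma=0$, then $S_k$ is bounded in $L^2$. In that case $\xi_t=g_t-g_{t-1}$ for a stationary function $g_t$ of the scores. Then $e^{2\pi ig_t}=e^{-2\pi i\alpha}e^{2\pi ig_{t-1}}$, which a mixing sequence does not allow. So $\sigma>0$, and the invariance principle for bounded strongly mixing sequences [Herrndorf, 1984] gives $W\Rightarrow B$.

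**Assumption 2.1.** If $Y_t=s_t\varepsilon_t$ with Gaussian noise, then $\log R_t=\log(\sqrt{2\pi}s_t)+\varepsilon_t^2/2$. When $\log s_t$ has a bounded density, this convolution has a continuous density, which is positive wherever $F>0$. This covers $s_t=e^{X_t}$. With uniform noise, $R_t=e^{X_t}$ and the claim is immediate.

**GARCH volatility.** Here
$$\log(s_t^2-a_0)=\log s_{t-1}^2+\log(b_1+a_1\varepsilon_{t-1}^2).$$
The last term has a density in $L^{3/2}$. The map from $\log(s^2-a_0)$ to $\log s^2$ is bi-Lipschitz on $s^2\ge a_0/(1-b_1)$. Three applications of Young's inequality place the density of $\log s_t^2$ in $L^{3/2}$, then $L^3$, then $L^\infty$. The stationary chain is geometrically absolutely regular [Carrasco and Chen, 2002], which gives Assumption 2.3.

**Known future volatility.** The sequence $(X_t,\varepsilon_t)$ is geometrically mixing, so Assumption 2.3 holds for the flow with $T=1$. Put $\xi_t'=\mathbb E[\xi_t\mid X_t]$. Then
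$$\mathbb E[S_k\mid\mathcal F_0]=\sum_{t\le\min(k,T)}\xi_t'+O_{L^2}(1).$$
This gives the stated skill, with $w\sigma^2$ equal to the long-run variance of $\xi'$. That variance is positive, because $\xi'$ is nonconstant and its Hermite expansion shows that its autocovariances are nonnegative. With uniform noise, $\xi'=\xi$.

**Long-memory volatility.** Put $g_J(x)=\mathbb P(\beta_t\in J\mid X_t=x)$. For $J$ near $\alpha$, we have $\|g_J\|_\infty\le C|J|^{1/2}$, because the distribution function of $\varepsilon_t^2$ is $1/2$-Hölder. Bernstein's inequality, conditional on $X$, gives
$$\Big\|\sum_{t\le k}\big(1\{\beta_t\in J\}-g_J(X_t)\big)\Big\|_p\le C\big(\sqrt{k\|g_J\|_\infty}+1\big).$$

The covariance matrix of $(X_1,\dots,X_k)$ has operator norm $M\le Ck^{2H-1}$. For nonnegative functions $f_t$, Chen et al. [2015, Theorem 1] give $\mathbb E\prod_tf_t(X_t)\le\prod_t\|f_t(X_t)\|_M$. Apply this to exponentials and use Hoeffding's lemma. It follows that $\sum_{t\le k}(g_J(X_t)-|J|)$ is sub-Gaussian with variance proxy $kM\|g_J\|_\infty^2/4$. These two estimates, applied also to $J=[0,\alpha)$, give the upper bounds in Assumption 2.2 with $\delta=1/4$.

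Finally, $g_{[0,\alpha)}$ is nondecreasing and nonconstant, so its first Hermite coefficient is nonzero. Hence $\mathrm{Var}(S_k)\ge c\,\mathrm{Var}(X_1+\dots+X_k)\ge c'k^{2H}$ for large $k$. ∎
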